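\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{On Bayes Tests for Poisson Processes.\\ One Small-Level Threshold for Regular and Singular Cases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We test a simple hypothesis against a composite alternative from $n$ observations of an inhomogeneous Poisson process, the log-ratios of the intensities being uniformly bounded. Let $B$ be the Bayes factor for a prior which gives unit mass to each unit interval of Kullback--Leibler information. We prove that the test $B>1/\varepsilon$ has size $\varepsilon(1+o(1))$ when $\varepsilon\to0$ and $\ln(1/\varepsilon)=o(n)$. This holds in every model of finite local metric dimension in which intensities close to the null one in information are uniformly close to it. Examples are regular models, cusps, and signals of unknown amplitude and position. The same threshold is asymptotically exact for the position of a jump, for natural priors of this kind, if $\ln(1/\varepsilon)\le n^\beta$ with $\beta<1/2$. For a cusp or a jump, an explicit such prior makes the power approach the Neyman--Pearson envelope uniformly over the alternatives as $\varepsilon\to0$. The main tool is a finite-sample approximation of the null tail of a Bayes factor, under an entropy condition which is optimal up to logarithmic factors.
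\end{abstract}

\section{Introduction}

Dachian, Kutoyants and Yang \cite{DKY} studied four tests for the position of a cusp or of a jump of a Poisson intensity. They met two difficulties which do not arise in regular one-sided problems. First, the thresholds are quantiles of functionals of a limit likelihood ratio. They change with the order of the cusp and the size of the jump, and most of them must be simulated. Second, there is no uniformly most powerful test, and the comparison with the Neyman--Pearson test was only numerical.

We show that both difficulties disappear at small levels for a suitable Bayes test. Let $L(\vartheta)$ be the likelihood ratio of an alternative $\vartheta$ to the hypothesis $\vartheta_1$, let $K(\vartheta)=\Ex_\vartheta\ln L(\vartheta)$, and let $B=\int L(\vartheta)\,\mu(\mathrm d\vartheta)$ for a finite measure $\mu$. Our main result, Theorem~\ref{T1}, is a finite-sample bound for the error in
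\begin{equation}\label{main}
\Pb_{\vartheta_1}(B>e^x)\approx q(x)\,e^{-x},
\end{equation}
where $q$ is the density of $K$ under $\mu$, smoothed on the scale $\sqrt x$. We assume that the log-ratios of the intensities are bounded, that the prior is not too uneven, and that the alternatives with information of order $x$ have metric entropy $o(\sqrt x/\ln^2x)$. For the error to be small, their intensities must also be uniformly close to the null intensity, unless the test is slightly randomized. We assume no smoothness, no identifiability and no limit experiment.

Neither the dimension of the model nor the type of its singularities appears in \eqref{main}. If $\mu$ is chosen so that $q\approx1$, then $1/B$ is an approximate $p$-value. The test $B>1/\varepsilon$ then has the following properties as $\varepsilon\to0$.
\begin{itemize}
\item Its size is $\varepsilon(1+o(1))$ in all models of finite local dimension with the above closeness property, provided that $\ln(1/\varepsilon)=o(n)$ (Theorem~\ref{T3}). The cusp model of \cite{DKY} is one of them.
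\item The same is true, without randomization, in the jump model of \cite{DKY}, for priors which are asymptotically flat near $\vartheta_1$ and for $\ln(1/\varepsilon)\le n^\beta$, $\beta<1/2$ (Theorem~\ref{T4}).
\item In both models, for an explicit prior, its power falls short of the Neyman--Pearson envelope by at most $C\ln x/\sqrt x$, where $x=\ln(1/\varepsilon)$, for all alternatives and all $n$ (Proposition~\ref{P2}).
\end{itemize}
Formula \eqref{main} can fail when the entropy is of order $\sqrt x$ (Proposition~\ref{P1}). We also obtain explicit equivalents for the thresholds of the test BT2 of \cite{DKY}. Composite null hypotheses are not treated.

Calibration in non-regular problems is usually specific to the model; see \cite{BM,EHBA}, and \cite{Yu}, where posterior odds are calibrated by the bootstrap. General inequalities \cite{WS,GS,WRB} give only upper bounds for the size. Sharp approximations for the maximum of the likelihood ratio need smoothness \cite{Dav}, or contain constants of Pickands type which depend on the singularity \cite{HP,SY}. Sharp tails of exponential integrals are known for smooth Gaussian fields \cite{Liu} and for processes with independent stationary increments \cite{Gol}.

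The closest result known to us is due to Chan \cite{Chan}. He showed that averaging maximized likelihood ratios over a finite, not too large, collection of scanning windows preserves the chi-square tail, however the windows overlap. A similar effect underlies the harmonic mean and Cauchy combinations of $p$-values \cite{Wil,LX}. In these works every term of the average is already a calibrated statistic with a tail of index one. Here the terms are likelihood ratios of single alternatives and have moments of all orders, and the model need not contain any regular submodel.

The change of measure which starts our proof, and the splitting of $\ln B$ into a log-likelihood ratio and a remainder, come from \cite{LS,SY}. Lemma~\ref{L1} is a posterior concentration argument of a standard kind \cite{GGV,Wal}. The new step is Lemma~\ref{L2}. Two integrations by parts, in the manner of the Malliavin calculus, reduce a local limit theorem for $\ln B$ to posterior concentration alone. The distribution of the remainder, which carries the singularity, never has to be found.

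\section{Preliminaries}

We observe independent Poisson processes $X_1,\dots,X_n$ on $[0,\tau]$ with a positive integrable intensity $\lambda(\vartheta,t)$, jointly measurable in $(\vartheta,t)$. The parameter ranges over an arbitrary measurable space $\Theta$, and we test
$$
\mathscr H_1:\ \vartheta=\vartheta_1\qquad\text{against}\qquad\mathscr H_2:\ \vartheta\in\Theta\setminus\{\vartheta_1\}.
$$
The random measure $X=X_1+\dots+X_n$ is Poisson with mean measure $\Lambda_\vartheta(\mathrm dt)=n\lambda(\vartheta,t)\dd t$. In Theorems~\ref{T1}--\ref{T3} the interval can be replaced by any finite measure space, with the same proofs. Put
$$
f_\vartheta(t)=\ln\frac{\lambda(\vartheta,t)}{\lambda(\vartheta_1,t)},\qquad
L(\vartheta)=\exp\Big\{\int f_\vartheta\dd X-\int(e^{f_\vartheta}-1)\dd\Lambda_{\vartheta_1}\Big\}.
$$
The following condition is assumed throughout.

\medskip
\noindent\textbf{M.} \textit{$|f_\vartheta(t)|\le M$ for all $\vartheta$ and $t$.}
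\medskip

Unless stated otherwise, $c$ and $C$ denote positive constants which depend only on $M$, and $\asymp$ denotes equality up to such factors. Let $\|\cdot\|$ be the norm of $L^2(\Lambda_{\vartheta_1})$, and let $d(\vartheta,\theta)=\|f_\vartheta-f_\theta\|$. The mean and the variance of $\ln L(\vartheta)$ under $\Pb_\vartheta$ are
$$
K(\vartheta)=\int(f_\vartheta e^{f_\vartheta}-e^{f_\vartheta}+1)\dd\Lambda_{\vartheta_1},\qquad
V(\vartheta)=\int f_\vartheta^2\dd\Lambda_\vartheta .
$$
Since $fe^f-e^f+1=f^2\int_0^1ve^{vf}\dd v$, we have
\begin{equation}\label{KV}
e^{-\|f_\vartheta\|_\infty}V\le 2K\le e^{\|f_\vartheta\|_\infty}V,\qquad K\asymp V\asymp\|f_\vartheta\|^2 .
\end{equation}
With $z=f_\theta-f_\vartheta$, the moment of order $s$ of $L(\theta)/L(\vartheta)$ under $\Pb_\vartheta$ is $\exp\int[e^{sz}-1-s(e^z-1)]\dd\Lambda_\vartheta$. Therefore
\begin{equation}\label{mom}
\Ex_\vartheta\Big(\frac{L(\theta)}{L(\vartheta)}\Big)^s\le
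\begin{cases}e^{Cd^2(\theta,\vartheta)},&s=-1,\ 2,\\ e^{-cd^2(\theta,\vartheta)},&s=1/3.\end{cases}
\end{equation}
For real $s$ put $\alpha_\vartheta(s)=\int|e^{isf_\vartheta}-1|^2\dd\Lambda_\vartheta$. Then
\begin{equation}\label{alpha}
|\Ex_\vartheta L(\vartheta)^{is}|=e^{-\alpha_\vartheta(s)/2},\qquad
\alpha_\vartheta(s)\ge\frac4{\pi^2}s^2V(\vartheta)\quad\text{if }|s|\,\|f_\vartheta\|_\infty\le\pi .
\end{equation}

A \emph{prior} is a finite nonzero measure $\mu$ on $\Theta$, which may depend on $n$. The Bayes factor and the posterior mean of a function $G$ are
$$
B=\int L(\theta)\,\mu(\mathrm d\theta),\qquad
\langle G(\theta)\rangle=\frac1B\int G(\theta)L(\theta)\,\mu(\mathrm d\theta).
$$
We call the sets $\{j\le K<j+1\}$, $j=0,1,\dots$, \emph{layers}. A prior is \emph{equalized} if it gives mass one to each layer with $j<\sup K$, and mass at most one to each other layer.

Such priors are easy to construct. Suppose that $\Theta$ is connected, $K$ is continuous, and a probability measure $\Pi$ has full support. Then
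$$
\mu=\sum_j\Pi(\,\cdot\mid j\le K<j+1),
$$
summed over the layers of positive $\Pi$-measure, is equalized. We call it the \emph{equalized version} of $\Pi$.

We use two known facts. For a functional $G$ of $X$, let $D_tG$ be its increment when a point is added at $t$. The Mecke equation \cite[Theorem 4.1]{LP} gives
\begin{equation}\label{mecke}
\Ex_\vartheta\Big[G\int\chi\dd(X-\Lambda_\vartheta)\Big]=\Ex_\vartheta\int\chi(t)\,D_tG\,\Lambda_\vartheta(\mathrm dt)
\end{equation}
for bounded deterministic $\chi$ and for $G$ bounded by a polynomial in the number of points.

The second fact is due to Selberg; see \cite{Vaa}. For every bounded interval $U$ and every $T>0$ there are continuous integrable functions $G_\pm$, whose Fourier transforms $\int e^{-isz}G_\pm(z)\dd z$ vanish for $|s|\ge T$, such that
\begin{equation}\label{selberg}
G_-\le\1_U\le G_+,\qquad\int|G_\pm-\1_U|\dd z=2\pi/T .
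\end{equation}

\section{General intensity}

Fix numbers $x\ge e$, $w\ge\ln x$ and $Q\ge e^{-w}$. The threshold is $e^x$, the number $w$ measures the size of the model, and $Q$ bounds the prior density of $K$ near $x$.

\medskip
\noindent\textbf{E.} \textit{{\rm(i)} For every $y\ge x$, the set $\{K\le y\}$ has $\mu$-measure at most $e^{wy/x}$, and it can be covered by at most $e^{wy/x}$ measurable sets of $d$-diameter at most $\sqrt{wy/x}$.}

\textit{{\rm(ii)} $\mu\{y\le K\le y+1\}\le Q$ for $x/2\le y\le2x$.}
\medskip

In parametric models $w$ is typically of order $\ln x$. Let $\phi_V$ be the density of $\mathcal N(0,V)$, and put
\begin{gather*}
q(x)=\int_{\{|K-x|\le x/2\}}\phi_{V(\vartheta)}\big(K(\vartheta)-x\big)\,\mu(\mathrm d\vartheta),\\
\delta=\sup\{\|f_\vartheta\|_\infty:\ K(\vartheta)\le2x\},\qquad r=\frac{w\ln^2x}{\sqrt x}.
\end{gather*}
For $\Delta\ge0$ consider the test
$$
\psi_\Delta=\min(1,e^{-x}B)\,\1_{\{\ln B>x-\Delta\}} .
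$$
Thus $\psi_0=\1_{\{B>e^x\}}$, while for $\Delta>0$ the test is randomized just below the threshold.

\begin{theorem}\label{T1}
There are constants $r_0>0$ and $C$, depending only on $M$, with the following property. If \textbf{M} and \textbf{E} hold and $r\le r_0$, then for $0\le\Delta\le w$
$$
\Big|\frac{e^x\,\Ex_{\vartheta_1}\psi_\Delta}{1+\Delta}-q(x)\Big|\le CQ\Big(\frac{\delta}{1+\Delta}+\sqrt r\Big).
$$
In particular, $\big|e^x\Pb_{\vartheta_1}(B>e^x)-q(x)\big|\le CQ(\delta+\sqrt r)$.
\end{theorem}

The term $\delta$ allows for lattice-valued log-likelihood ratios. Since $\delta\le M$, taking $\Delta$ large makes this term small whatever the discontinuities of the model.

When $\delta$ is small, $q(x)$ is essentially determined by the law of $K$ under $\mu$. Indeed, if $|K-x|\le x/2$, then $V\asymp x$ and $|V-2x|\le C(\delta x+|K-x|)$ by \eqref{KV}. Moreover $|\partial_V\phi_V(z)|\le Cx^{-3/2}e^{-cz^2/x}$ for $V\asymp x$. Summing over unit intervals with the help of \textbf{E}(ii), we get
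\begin{equation}\label{qK}
\Big|q(x)-\int_{\{|K-x|\le x/2\}}\phi_{2x}(K-x)\dd\mu\Big|\le CQ(\delta+x^{-1/2}).
\end{equation}

The proof of the theorem takes three lemmas. In all of them we assume \textbf{E} and $r\le r_0$, and we decrease $r_0$ finitely many times. Since $w\ge\ln x\ge1$, a small $r_0$ makes $x$ large and $w/\sqrt x$ small.

\subsection{Posterior concentration}

For $\vartheta\in\Theta$ write
$$
y=\max(x,K(\vartheta)),\qquad v=8wy/x,\qquad R=\ln B-\ln L(\vartheta).
$$
We say that $\vartheta$ is \emph{charged} if $\mu\{\theta:d^2(\theta,\vartheta)\le v\}\ge e^{-v}$.

\begin{lemma}\label{L1}
The points which are not charged have total $\mu$-measure at most $2e^{-3w}$. For every charged $\vartheta$,
\begin{equation}\label{post}
\Ex_\vartheta e^{|R|/2}\le e^{Cv},\qquad
\Ex_\vartheta\big\langle e^{cd^2(\theta,\vartheta)}\big\rangle^{1/4}\le e^{Cv}.
\end{equation}
Consequently $\Ex_\vartheta R^2\le Cv^2$ and $\Ex_\vartheta\langle d^2(\theta,\vartheta)\rangle\le Cv$.
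\end{lemma}

\begin{proof}
Let $S_0=\{K\le x\}$ and $S_k=\{2^{k-1}x<K\le2^kx\}$ for $k\ge1$. Put $w_k=2^kw$. By \textbf{E}(i), we can partition $S_k$ into at most $e^{w_k}$ cells of squared diameter at most $w_k$ and of measure at most $e^{w_k}$. On $S_k$ we have $v\ge4w_k$, so all points of a cell of measure at least $e^{-4w_k}$ are charged. The other cells have total measure at most $\sum_ke^{-3w_k}\le2e^{-3w}$.

Let $\vartheta$ be charged, and let $\bar\mu$ be the normalized restriction of $\mu$ to $\{d^2(\cdot,\vartheta)\le v\}$. Jensen's inequality and \eqref{mom} give
\begin{equation}\label{low}
\Ex_\vartheta e^{-R}\le e^v\int\Ex_\vartheta\frac{L(\vartheta)}{L(\theta)}\,\bar\mu(\mathrm d\theta)\le e^{Cv}.
\end{equation}

For a cell $A\subset S_k$ choose $\theta_A\in A$, and put
$$
d_A=d(\theta_A,\vartheta),\qquad Y=\frac{L(\theta_A)}{L(\vartheta)},\qquad N=\int_A\frac{L(\theta)}{L(\theta_A)}\,\mu(\mathrm d\theta).
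$$
By \eqref{mom}, $\Ex_\vartheta YN^2=\Ex_{\theta_A}N^2\le e^{Cw_k}$. H\"older's inequality and \eqref{mom} then give, for some $c_1>0$,
$$
\Ex_\vartheta(YN)^{1/2}\le(\Ex_\vartheta Y^{1/3})^{3/4}(\Ex_\vartheta YN^2)^{1/4}\le e^{-c_1d_A^2+Cw_k}.
$$
Set
$$
\Xi=\int e^{c_1d^2(\theta,\vartheta)/2}\,\frac{L(\theta)}{L(\vartheta)}\,\mu(\mathrm d\theta).
$$
On $A$ we have $d^2(\theta,\vartheta)\le2d_A^2+2w_k$. The square root is subadditive, so
$$
\Ex_\vartheta\Xi^{1/2}\le\sum_k\sum_{A\subset S_k}e^{-c_1d_A^2/2+Cw_k}.
$$
By \eqref{KV}, there is $C_1\ge1$ such that $d_A^2\ge c2^kx$ whenever $2^kx>C_1y$. These $k$ contribute at most $\sum_ke^{2^k(Cw-cx)}\le1$. The other $k$ satisfy $w_k\le C_1v$ and contribute at most $e^{Cv}$. Hence $\Ex_\vartheta\Xi^{1/2}\le e^{Cv}$.

Now $e^R\le\Xi$ and $\langle e^{c_1d^2/2}\rangle=\Xi e^{-R}$. So \eqref{post} follows from \eqref{low} and the Cauchy--Schwarz inequality. The last two assertions follow from \eqref{post} by the inequalities of Markov and Jensen.
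\end{proof}

\subsection{Characteristic function}

We need the distribution of $\ln B$ on intervals of unit length. The remainder $R$ is not small on this scale, and it depends on $L(\vartheta)$. The next lemma shows that it can nevertheless be discarded.

\begin{lemma}\label{L2}
For every charged $\vartheta$ and every real $s$,
$$
\big|\Ex_\vartheta B^{is}-\Ex_\vartheta L(\vartheta)^{is}\big|\le\frac{Cv\,|s|(1+|s|)}{1+\alpha_\vartheta(s)} .
$$
\end{lemma}

\begin{proof}
Write $\Ex=\Ex_\vartheta$, $f=f_\vartheta$, $\alpha=\alpha_\vartheta(s)$, $F=B^{is}$ and $F_0=L(\vartheta)^{is}$. Integrals with no indicated measure are taken with respect to $\Lambda_\vartheta$. Since $|F-F_0|\le|sR|$, the case $\alpha\le1$ follows from Lemma~\ref{L1}. Let $\alpha>1$.

Adding a point at $t$ multiplies $L(\theta)$ by $e^{f_\theta(t)}$. It therefore multiplies $B$ by $e^{\tilde f(t)}$, where
$$
\tilde f(t)=\ln\langle e^{f_\theta(t)}\rangle\in[-M,M].
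$$
So for any functional $G$,
$$
D_t(FG)=F\big[(e^{is\tilde f(t)}-1)G+e^{is\tilde f(t)}D_tG\big].
$$
Introduce
$$
\chi=e^{-isf}-1,\qquad\zeta=\int\chi\dd(X-\Lambda_\vartheta),\qquad\xi=\int\chi\,(e^{is\tilde f}-e^{isf}).
$$
Then $\int|\chi|^2=\alpha$ and $\int\chi(e^{is\tilde f}-1)=\alpha+\xi$. Formula \eqref{mecke}, applied to $FG$, gives
$$
\alpha\,\Ex[FG]=\Ex\Big[F\Big(G(\zeta-\xi)-\int\chi e^{is\tilde f}D_tG\Big)\Big].
$$
We use this first with $G=1$ and then with $G=\zeta-\xi$. As $D_t\zeta=\chi(t)$, we obtain
$$
\alpha^2\,\Ex F=\Ex\Big[F\Big((\zeta-\xi)^2-\int\chi e^{is\tilde f}(\chi-D_t\xi)\Big)\Big].
$$
This identity holds for every prior. For the unit mass at $\vartheta$ it reads $\alpha^2\Ex F_0=\Ex[F_0J]$, where $J=\zeta^2-\int\chi^2e^{isf}$. Subtracting the two identities gives
\begin{equation}\label{five}
\begin{aligned}
\alpha^2|\Ex F-\Ex F_0|\le{}&|s|\,\Ex|RJ|+\Ex|\xi|^2+2\,\Ex|\zeta\xi|\\
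&+2M|s|\alpha+\Ex\int|\chi|\,|D_t\xi| .
\end{aligned}
\end{equation}

We have $\Ex|\zeta|^2=\alpha$. Also $\Ex|\zeta|^4\le C(\alpha^2+\int|\chi|^4)\le C\alpha^2$, because $|\chi|\le2$ and $\alpha>1$. Thus $\Ex|J|^2\le C\alpha^2$, and $\Ex|RJ|\le Cv\alpha$ by Lemma~\ref{L1}.

Next put $\sigma^2(t)=\langle(f_\theta(t)-f(t))^2\rangle$. Lemma~\ref{L1} gives $\Ex\int\sigma^2\le Cv$. By \textbf{M} we have $|\tilde f-f|\le C\sigma$, so $|\xi|^2\le Cs^2\alpha\int\sigma^2$. Hence
$$
\Ex|\xi|^2\le Cs^2\alpha v,\qquad\Ex|\zeta\xi|\le C|s|\alpha\sqrt v .
$$

Finally, the increment of $e^{\tilde f(t')}$ is a normalized posterior covariance:
$$
D_te^{\tilde f(t')}=\frac{\langle e^{f_\theta(t)}e^{f_\theta(t')}\rangle-\langle e^{f_\theta(t)}\rangle\langle e^{f_\theta(t')}\rangle}{\langle e^{f_\theta(t)}\rangle}.
$$
Therefore $|D_t\tilde f(t')|\le C\sigma(t)\sigma(t')$, and
$$
\Ex\int|\chi|\,|D_t\xi|\le C|s|\,\Ex\Big(\int|\chi|\sigma\Big)^2\le C|s|\alpha v .
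$$
The right side of \eqref{five} is thus at most $C\alpha v|s|(1+|s|)$.
\end{proof}

\subsection{Size}

Let $W$ be the set of charged points with $|K-x|\le\sqrt x\ln x$. On $W$ we have $V\asymp x$ and $v\le16w$. Also $\mu(W)\le CQ\sqrt x\ln x$. Put
$$
\eta(T)=\int_{-T}^T\Big|\int_W\big(\Ex_\vartheta B^{is}-e^{isK(\vartheta)-s^2V(\vartheta)/2}\big)\,\mu(\mathrm d\vartheta)\Big|\dd s .
$$

\begin{lemma}\label{L3}
For $T\ge\pi/M$ and $0\le\Delta\le w$,
$$
\Big|\frac{e^x\,\Ex_{\vartheta_1}\psi_\Delta}{1+\Delta}-q(x)\Big|\le C\Big(\frac Q{(1+\Delta)T}+Qr+\eta(T)\Big).
$$
\end{lemma}

\begin{proof}
Let $g(z)=\min(1,e^{-z})\1_{\{z>-\Delta\}}$. Then $e^x\psi_\Delta=B\,g(\ln B-x)$, so
\begin{equation}\label{change}
e^x\,\Ex_{\vartheta_1}\psi_\Delta=\int\Ex_\vartheta\,g(\ln B-x)\,\mu(\mathrm d\vartheta).
\end{equation}

We first show that the complement of $W$ contributes at most $CQ/x$ to this integral. The points which are not charged contribute at most $2e^{-3w}\le2Q/x^2$.

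Let $\vartheta$ be charged, with $|K-x|>\sqrt x\ln x$. For $|s|\le1/4$ we have $g(z)\le e^{sz+|s|\Delta}$ and
$$
\Ex_\vartheta e^{2s(\ln L(\vartheta)-K)}\le e^{Cs^2K},\qquad\Ex_\vartheta e^{2sR}\le e^{C|s|v}.
$$
The second bound follows from \eqref{post} and Jensen's inequality. By the Cauchy--Schwarz inequality, there is $C_2\ge1$ such that
$$
\Ex_\vartheta\,g(\ln B-x)\le\exp\{s(K-x)+C_2s^2y+C_2|s|wy/x\}.
$$
Take $s=(x-K)/(4C_2y)$. Since $y\le x+|K-x|$ and $w/\sqrt x$ is small, we have $C_2wy/x\le|K-x|/4$. It follows that
$$
\Ex_\vartheta\,g(\ln B-x)\le e^{-c(K-x)^2/y}.
$$
Among these points, those with $|K-x|\le x/2$ contribute at most $CQxe^{-c\ln^2x}$. The others contribute at most $\sum_ke^{2^k(w-cx)}$ by \textbf{E}(i). Both quantities are at most $CQ/x$.

The remaining part of \eqref{change} equals $\int g\dd\nu$, where
$$
\nu(\cdot)=\int_W\Pb_\vartheta(\ln B-x\in\cdot\,)\,\mu(\mathrm d\vartheta).
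$$
We compare $\nu$ with the measure having density $\gamma(z)=\int_W\phi_V(z+x-K)\dd\mu$. By \textbf{E}(ii) and the first assertion of Lemma~\ref{L1},
$$
\sup\gamma\le CQ,\qquad\sup|\gamma'|\le CQ/\sqrt x,\qquad|\gamma(0)-q(x)|\le CQ/x .
$$
For a bounded interval $U$, integrate the functions \eqref{selberg} against both measures and use Fourier inversion. This gives
$$
\Big|\nu(U)-\int_U\gamma\dd z\Big|\le\frac{2\pi}T\sup\gamma+\frac{|U|+2\pi/T}{2\pi}\,\eta(T).
$$
As $g=\int_0^\infty e^{-u}\1_{(-\Delta,u]}\dd u$, we obtain
$$
\Big|\int g\dd\nu-\int g\gamma\dd z\Big|\le\frac{CQ}T+C(1+\Delta)\eta(T).
$$
Finally $\int g\dd z=1+\Delta$, and
$$
\Big|\int g\gamma\dd z-(1+\Delta)\gamma(0)\Big|\le\frac{CQ(1+\Delta)^2}{\sqrt x}\le CQ(1+\Delta)r.
$$
These estimates prove the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
Let $\vartheta\in W$ and $|s|\le\pi/\delta$. By \eqref{alpha}, $\alpha_\vartheta(s)\ge cs^2x$. We have
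$$
\Ex_\vartheta L(\vartheta)^{is}=\exp\Big\{isK+\int(e^{isf_\vartheta}-1-isf_\vartheta)\dd\Lambda_\vartheta\Big\}.
$$
The exponent differs from $isK-s^2V/2$ by at most $M|s|^3V/6$, and both have real part at most $-cs^2x$. Together with Lemma~\ref{L2}, this gives
$$
\big|\Ex_\vartheta B^{is}-e^{isK-s^2V/2}\big|\le\frac{Cw|s|(1+|s|)}{1+s^2x}+C|s|^3xe^{-cs^2x}.
$$
The integral of the right side over $[-T,T]$ is at most $Cw(\ln x+T)/x$. Multiplying by $\mu(W)$, we get
\begin{equation}\label{eta}
\eta(T)\le CQr(1+T)\qquad\text{for }T\le\pi/\delta .
\end{equation}
It remains to apply Lemma~\ref{L3} with $T=\min(\pi/\delta,r^{-1/2})$, which is at least $\pi/M$ when $r_0$ is small.
\end{proof}

\subsection{Power}

\begin{theorem}\label{T2}
Under the conditions of Theorem~\ref{T1}, let $\psi$ be any test of size at most $e^{w-x}$. Then for every charged $\vartheta$
$$
\Ex_\vartheta\psi\le\Pb_\vartheta(B>e^x)+Cw/\sqrt x .
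$$
\end{theorem}

\begin{proof}
Put $\ell=\ln L(\vartheta)$. The bound on the size gives
$$
\Ex_\vartheta\psi\le\Pb_\vartheta(\ell>x-2w)+e^{-w}.
$$
By \eqref{post}, there is $C_3$ such that $\Pb_\vartheta(|R|>C_3v)\le e^{-v}$. Hence
$$
\Ex_\vartheta\psi\le\Pb_\vartheta(B>e^x)+\frac2x+\Pb_\vartheta(x-2w<\ell\le x+C_3v).
$$
Suppose that $x/2\le K\le2x$. By \eqref{selberg} with $T=\pi/M$ and by \eqref{alpha}, $\ell$ falls in any given unit interval with probability at most $C/\sqrt x$. So the last term is at most $Cw/\sqrt x$. For the other values of $K$, the interval $(x-2w,x+C_3v]$ is at distance at least $y/4$ from $K$. Chebyshev's inequality then bounds the last term by $16V/y^2\le C/x$.
\end{proof}

\subsection{The entropy condition}

Theorem~\ref{T1} gives an asymptotic formula when $w=o(\sqrt x/\ln^2x)$. The power of $x$ cannot be increased.

\begin{proposition}\label{P1}
For every $a>0$ there are models with equalized priors, indexed by large integers $x$, such that \textbf{E} holds with $w=2a\sqrt x$ and $Q=2$, $\sup_\vartheta\|f_\vartheta\|_\infty\to0$ and $q(x)\to1$, but
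$$
\liminf_{x\to\infty}e^x\,\Pb_{\vartheta_1}(B>e^x)\ge1+\frac a{\sqrt{4\pi}} .
$$
\end{proposition}

\begin{proof}
For $j=1,\dots,2x$ take
$$
N_j=\big\lceil\exp\min\{(j-x)_+,a\sqrt x\}\big\rceil
$$
alternatives, each of prior mass $1/N_j$. Give mass one to $\vartheta_1$. Each alternative has $f_\vartheta=\delta$ on its own interval and $f_\vartheta=0$ elsewhere. The intervals are disjoint, and their $\Lambda_{\vartheta_1}$-measures are chosen so that $K=j$. Covering by single points verifies \textbf{E}. If $\delta\to0$, then $q(x)\to1$ by \eqref{qK}.

Under $\mathscr H_1$ the likelihood ratios are independent. Write $L_j$ for one of those with $K=j$, and put $y_j=x+\ln N_j$. Then
$$
\Pb_{\vartheta_1}(B>e^x)\ge1-e^{-S},\qquad S=\sum_jN_j\,\Pb_{\vartheta_1}(\ln L_j>y_j).
$$
For fixed $x$ and $\delta\to0$, the law of $\ln L_j$ tends to $\mathcal N(-j,2j)$. By Mills' ratio, the limit of the $j$th term of $S$ is
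$$
(1+o(1))\,e^{-x}\phi_{2x}(y_j-j)\qquad(x\to\infty),
$$
uniformly for bounded $(j-x)/\sqrt x$. Consider the three ranges $j\le x$, $x<j\le x+a\sqrt x$ and $j>x+a\sqrt x$. In the limit they contribute at least $1/2$, $a/\sqrt{4\pi}$ and $1/2$ to $e^xS$. It suffices to let $\delta$ tend to zero fast enough as $x\to\infty$.
\end{proof}

\section{Cusp-type and other singularities}

The following two conditions do not depend on $n$.

\medskip
\noindent\textbf{D.} \textit{There is $D$ such that, for all $s>0$ and $k\ge1$, the set $\{\|f_\vartheta\|\le ks\}$ can be covered by at most $(2k)^D$ measurable sets of $d$-diameter at most $s$.}

\smallskip
\noindent\textbf{C.} \textit{$K$ is not identically zero, and $\|f_\vartheta\|_\infty\to0$ whenever $K(\vartheta)/n\to0$.}

\begin{theorem}\label{T3}
Let \textbf{M} and \textbf{D} hold, let $\mu$ be any equalized prior, and put $x=\ln(1/\varepsilon)$. There are $\varepsilon_0>0$ and $C$, depending only on $M$ and $D$, such that
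$$
\Big|\frac{\Pb_{\vartheta_1}(B>1/\varepsilon)}{\varepsilon}-1\Big|\le C\Big(\delta+\frac{\ln^{3/2}x}{x^{1/4}}\Big)
$$
whenever $\varepsilon\le\varepsilon_0$ and $\sup K\ge2x$. If \textbf{C} also holds, $\varepsilon_n\to0$ and $\ln(1/\varepsilon_n)=o(n)$, then
$$
\Pb_{\vartheta_1}(B>1/\varepsilon_n)=\varepsilon_n(1+o(1)).
$$
\end{theorem}

\begin{proof}
For $y\ge x$ the set $\{K\le y\}$ has measure at most $y+1$. By \eqref{KV} and \textbf{D}, it is covered by $(Cy)^{D/2}$ sets of diameter at most one. Since $\ln y\le(y/x)\ln x$, condition \textbf{E} holds with $w=C\ln x$ and $Q=2$. Comparison with a Riemann sum shows that the integral in \eqref{qK} is $1+O(x^{-1/2})$. Theorem~\ref{T1} now gives the inequality. Finally, $K$ is proportional to $n$. So \textbf{C} and $x=o(n)$ imply that $\delta\to0$ and that $\sup K\ge2x$ for large $n$.
\end{proof}

From now on, constants may depend on the model. Here are three classes in which \textbf{M}, \textbf{D} and \textbf{C} hold. In each of them the intensities are assumed to be bounded and separated from zero.

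\smallskip
\emph{The cusp model of \cite{DKY}.} Here $\lambda(\vartheta,t)=a|t-\vartheta|^\kappa+h(t)$, with $a\ne0$, $0<\kappa<1/2$ and $\Theta=[\vartheta_1,b)\subset(0,\tau)$. Put $H=\kappa+1/2$. Then $\|f_\vartheta\|_\infty\le C|\vartheta-\vartheta_1|^\kappa$ and
\begin{equation}\label{dH}
d(\vartheta,\theta)\asymp\sqrt n\,|\vartheta-\theta|^H .
\end{equation}
To see \eqref{dH}, integrate $(|t-\vartheta|^\kappa-|t-\theta|^\kappa)^2$ over the line for the upper bound, and between $\theta$ and $\vartheta$ for the lower bound.

\smallskip
\emph{Several parameters of different regularity.} Here $\Theta\subset\mathbb R^m$, $d(\vartheta,\theta)\asymp\sqrt n\sum_i|\vartheta^{(i)}-\theta^{(i)}|^{H_i}$ with $0<H_i\le1$, and $\lambda(\vartheta,\cdot)\to\lambda(\vartheta_1,\cdot)$ uniformly as $\vartheta\to\vartheta_1$. The point $\vartheta_1$ may lie on a boundary of any shape.

\smallskip
\emph{A signal of unknown amplitude and position.} Here the intensity is $\lambda_0(t)+aS(\theta,t)$, with $0\le a\le1$ and $\theta$ in a bounded subset of $\mathbb R^m$. The hypothesis is $a=0$, under which $\theta$ is not identified. We assume that $S$ is bounded, that the $L^2$ norm of $S(\theta,\cdot)$ is bounded below, and that $\theta\mapsto S(\theta,\cdot)$ is H\"older continuous in $L^2$. The signal may be discontinuous in $t$. The conditions follow from $\|f_{a,\theta}\|\asymp a\sqrt n$, $\|f_{a,\theta}\|_\infty\le Ca$ and $d\le C\sqrt n(|a-a'|+a|\theta-\theta'|^c)$.

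\medskip
Let $\beta^*_\varepsilon(\vartheta)$ be the power of the Neyman--Pearson test of size $\varepsilon$ against the single alternative $\vartheta$.

\begin{proposition}\label{P2}
Let $\Theta$ be a bounded interval, let \textbf{M} and \eqref{dH} hold with some $H\in(0,1]$, and let $\mu$ be the equalized version of the uniform distribution $\Pi$. Then for all $n$ and all $\varepsilon\le\varepsilon_0$, with $x=\ln(1/\varepsilon)$,
$$
\sup_{\vartheta\in\Theta}\big[\beta^*_\varepsilon(\vartheta)-\Pb_\vartheta(B>1/\varepsilon)\big]\le C\,\frac{\ln x}{\sqrt x}.
$$
Here $\varepsilon_0>0$ and $C$ depend only on the model.
\end{proposition}

\begin{proof}
As in Theorem~\ref{T3}, condition \textbf{E} holds with $w=C\ln x$. Let $U=\{d(\cdot,\vartheta)\le1\}$ and $y=\max(x,K(\vartheta))$. By \eqref{KV}, every layer which meets $U$ lies in $\{K\le Cy\}$. Therefore, by \eqref{dH},
$$
\mu(U)\ge\frac{\Pi(U)}{\Pi\{K\le Cy\}}\ge c\,y^{-1/(2H)}.
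$$
After increasing the constant in $w$, every $\vartheta$ is charged, and Theorem~\ref{T2} applies.
\end{proof}

Theorem~\ref{T1} also calibrates priors which are not equalized. In the cusp model, let $h$ be continuous at $\vartheta_1$, and define $\varphi_n$ by
$$
n\Gamma^2\varphi_n^{2H}=1,\qquad\Gamma^2=\frac{a^2}{h(\vartheta_1)}\int_{\mathbb R}(|t-1|^\kappa-|t|^\kappa)^2\dd t.
$$
The test BT2 of \cite{DKY} uses $B$ with $\mu(\mathrm d\vartheta)=p(\vartheta)\dd\vartheta/(p(\vartheta_1)\varphi_n)$, where $p$ is a continuous positive probability density. By \cite[Section 3.3]{DKY}, under $\mathscr H_1$
$$
B\Longrightarrow B_\infty=\int_0^\infty\exp\{W^H(u)-u^{2H}/2\}\dd u,
$$
where $W^H$ is a fractional Brownian motion. The threshold $m_\varepsilon$ of BT2 is the upper $\varepsilon$-quantile of $B_\infty$.

\begin{proposition}\label{P3}
For $1/2<H<1$ and $\varepsilon\to0$,
$$
m_\varepsilon\sim\frac1{H\varepsilon}\Big(2\ln\frac1\varepsilon\Big)^{\frac1{2H}-1}.
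$$
\end{proposition}

\begin{proof}
Put $\vartheta=\vartheta_1+\varphi_nu$. By \eqref{KV} and \eqref{dH}, $K\ge cu^{2H}$, and so $\mu\{K\le y\}\le Cy^{1/(2H)}$. A change of variable and dominated convergence give $K\to u^{2H}/2$ locally uniformly in $u$. Hence on bounded intervals the image of $\mu$ under $K$ tends to the measure with density $q_0(y)=H^{-1}(2y)^{1/(2H)-1}$.

For fixed large $x$ and all large $n$, condition \textbf{E} therefore holds with $w=C\ln x$ and $Q=Cq_0(x)$. Moreover $\delta\to0$ as $n\to\infty$. Theorem~\ref{T1} and \eqref{qK} give
$$
\limsup_{n\to\infty}\big|e^x\Pb_{\vartheta_1}(B>e^x)-q_0(x)\big|=o(q_0(x)),\qquad x\to\infty .
$$
By the portmanteau theorem, $\Pb(B_\infty>m)\sim q_0(\ln m)/m$ as $m\to\infty$. Inverting this relation proves the claim.
\end{proof}

\section{Discontinuous intensity}

We turn to the second model of \cite{DKY}.

\medskip
\noindent\textbf{S.} \textit{$\lambda(\vartheta,t)=\lambda(t-\vartheta)$ and $\Theta=[\vartheta_1,b)\subset(0,\tau)$. On $[-b,\tau-\vartheta_1]$ the function $\lambda$ is separated from zero and has a bounded continuous derivative, apart from one jump at a point $t_*\in(-\vartheta_1,\tau-b)$.}
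\medskip

Put $\lambda_\pm=\lambda(t_*\pm)$, $\rho=\lambda_-/\lambda_+\ne1$ and $I=\lambda_-\ln\rho-\lambda_-+\lambda_+$. Condition \textbf{M} holds, and so does \eqref{dH} with $H=1/2$. For close parameters this is due to the interval between the two jumps. For distant ones it follows by compactness, since distinct shifts have distinct jump points. Thus Proposition~\ref{P2} applies.

However, $\delta$ does not tend to zero, and $\ln L(\vartheta)$ is almost a lattice variable. We show that the resulting oscillations cancel when $\vartheta$ is integrated out.

\begin{theorem}\label{T4}
Let \textbf{S} hold, and let $p$ be a continuous positive probability density on $\Theta$. Let $\mu$ be either its equalized version or the measure $nIp(\vartheta)\dd\vartheta/p(\vartheta_1)$. If $\varepsilon_n\to0$ and $\ln(1/\varepsilon_n)\le n^\beta$ for some $\beta<1/2$, then
$$
\Pb_{\vartheta_1}(B>1/\varepsilon_n)=\varepsilon_n(1+o(1)).
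$$
\end{theorem}

For the second prior, the statistic of BT2 in \cite{DKY} is $\lambda_+B/I$. So BT2 can be used with the threshold $1/(\varepsilon_n(\rho\ln\rho-\rho+1))$. For the limit experiment this value also follows from Goldie's theorem \cite{Gol}.

\begin{proof}
Put $x=\ln(1/\varepsilon_n)$.

\emph{Step 1: reduction to a flat prior.} Let $\vartheta_1\le\theta<\vartheta\le\vartheta_1+z$ with $z$ small. We claim that
\begin{equation}\label{slope}
\begin{aligned}
K(\vartheta)-K(\theta)&=n(\vartheta-\theta)(I+O(z)),\\
V(\vartheta)&=n(\vartheta-\vartheta_1)(\lambda_-\ln^2\rho+O(z)).
\end{aligned}
\end{equation}
On $(t_*+\theta,t_*+\vartheta)$ the integrands of $K(\vartheta)/n$ and $K(\theta)/n$ differ by $I+O(z)$. Elsewhere the two intensities differ by $O(\vartheta-\theta)$. The derivative of the integrand with respect to the intensity is the log-ratio to the null intensity. It is bounded, and it is $O(z)$ outside a set of length at most $z$. This proves the first relation. The second holds because $f_\vartheta=\ln\rho+O(z)$ on $(t_*+\vartheta_1,t_*+\vartheta)$ and $f_\vartheta=O(\vartheta-\vartheta_1)$ elsewhere.

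We also have $K(\vartheta)\ge cn(\vartheta-\vartheta_1)$ on $\Theta$. It follows that both priors satisfy $\mu\{K\le y\}\le Cy$ for $y\ge1$, and that both have density $nI(1+o(1))$ uniformly on $[\vartheta_1,\vartheta_1+n^{-1/2}]$. Replacing this density by $nI$ changes $\ln B$ by at most a deterministic $o(1)$, which can be absorbed in $x$. So we may assume that the density equals $nI$ on this interval.

Now \textbf{E} holds with $w=C\ln x$ and $Q=2$. By \eqref{slope} and dominated convergence, $q(x)\to1$. We use the variable $u=n(\vartheta-\vartheta_1)$. All points with $K\le2x$ are charged. Hence $W$ is an interval $[u_-,u_+]$ of length $O(\sqrt x\ln x)$, with $u_\pm\asymp x$. Put $\Phi_u(s)=\Ex_{\vartheta_1+u/n}B^{is}$.

By \eqref{eta}, $\eta(\pi/M)\to0$. The Gaussian term in $\eta(T)$ is exponentially small for $|s|\ge\pi/M$. The constant in Lemma~\ref{L3} does not depend on $T$, so it is enough to prove, for each fixed $T>\pi/M$, that
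\begin{equation}\label{goal}
\int_{\pi/M\le|s|\le T}\Big|\int_{u_-}^{u_+}\Phi_u(s)\dd u\Big|\dd s\longrightarrow0 .
\end{equation}
Below, $|s|\le T$, $u_-\le u\le u_++1$, and constants may depend on $T$ and $\beta$.

\emph{Step 2: an integral bound.} Write $\alpha=\alpha_{\vartheta_1+u/n}$. Lemma~\ref{L2} and \eqref{alpha} give $|\Phi_u(s)|\le Cw/(1+\alpha(s))$. On a closed interval of length $\pi/M$, let $s_*$ minimize $\alpha$. The function $\sqrt\alpha$ is even and subadditive. So on this interval, by \eqref{alpha},
$$
4\alpha(s)\ge\alpha(s-s_*)\ge cx(s-s_*)^2.
$$
Consequently
\begin{equation}\label{twothirds}
\int_{-T}^T|\Phi_u(s)|^{2/3}\dd s\le Cw/\sqrt x .
\end{equation}

\emph{Step 3: comparison with a step intensity.} Let $Y(z)$ be the number of points of $X$ in $(t_*+\vartheta_1,t_*+\vartheta_1+z/n]$, and put
$$
\ell^\circ(z)=Y(z)\ln\rho-(\lambda_--\lambda_+)z,\qquad
B_u^\circ=I\int_{u-\sqrt x}^{u+\sqrt x}e^{\ell^\circ(z)}\dd z .
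$$
We work under $\Pb_\vartheta$, where $\vartheta=\vartheta_1+u/n$. Let $P$ be the posterior probability of $\{\theta:n|\theta-\vartheta|>\sqrt x\}$. By \eqref{post} and \eqref{dH}, $\Ex_\vartheta P^{1/4}\le e^{Cw-c\sqrt x}$. So, for large $n$, removing this set from the integral which defines $B$ changes $\ln B$ by at most $1/x$, except on an event of probability at most $1/x$.

Separating the jumps of the log-likelihood from its absolutely continuous part gives, for almost all $z$,
$$
\ln L\Big(\vartheta_1+\frac zn\Big)-\ell^\circ(z)
=-\int_{\vartheta_1}^{\vartheta_1+z/n}\int_0^\tau\frac{\lambda'}{\lambda}(t-\theta)\,(X-\Lambda_\theta)(\mathrm dt)\dd\theta .
$$
For $\theta-\vartheta_1\le Cx/n$, the inner integral has mean $O(x)$ and variance $O(n)$. The essential supremum of the absolute value of the left side over $0\le z\le u+\sqrt x$ therefore has expectation at most $Cx/\sqrt n$.

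On the same range, $Y$ is a Poisson process whose intensity differs by $O(x/n)$ from the step function $\lambda_-\1_{\{z<u\}}+\lambda_+\1_{\{z\ge u\}}$. The total variation distance between the two Poisson laws is at most $Cx^2/n$. Let $\Phi_u^\circ(s)$ be the expectation of $(B_u^\circ)^{is}$ under the step intensity. Since $x\le Cn^\beta$, the three estimates give
\begin{equation}\label{approx}
|\Phi_u(s)-\Phi_u^\circ(s)|\le C(1/x+x/\sqrt n)\le Cx^{-c}.
\end{equation}

\emph{Step 4: cancellation.} Put
$$
\Psi(s)=\lambda_-(\rho^{is}-1)-is(\lambda_--\lambda_+).
$$
This function has no real zero other than $s=0$. Indeed, its real part vanishes only if $\rho^{is}=1$, and then $\Psi(s)=-is(\lambda_--\lambda_+)$. Choose $\sigma\in(0,1]$ such that $\sigma|\Psi|\le1$ on $[-T,T]$. Then $\omega=e^{\sigma\Psi}$ satisfies $|\omega|\le1$, and $|1-\omega(s)|\ge c$ for $\pi/M\le|s|\le T$.

Let $u\in[u_-,u_+]$ and consider the step intensity which switches at $u+\sigma$. The process $\ell^\circ(\sigma+\cdot)-\ell^\circ(\sigma)$ is independent of $\ell^\circ(\sigma)$, and it has the law of $\ell^\circ$ for the switch at $u$. The characteristic function of $\ell^\circ(\sigma)$ is $\omega$. Hence $\Phi^\circ_{u+\sigma}=\omega\Phi_u^\circ$, and \eqref{approx} gives $|\Phi_{u+\sigma}-\omega\Phi_u|\le Cx^{-c}$. It follows that
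$$
|\Phi_{u+\sigma}-\omega\Phi_u|\le Cx^{-c/3}\big(|\Phi_{u+\sigma}|^{2/3}+|\Phi_u|^{2/3}\big).
$$
Insert this bound into the identity
$$
(1-\omega)\int_{u_-}^{u_+}\Phi_u\dd u=\int_{u_-}^{u_+}(\Phi_{u+\sigma}-\omega\Phi_u)\dd u
+\int_{u_-}^{u_-+\sigma}\Phi_u\dd u-\int_{u_+}^{u_++\sigma}\Phi_u\dd u,
$$
and integrate in $s$, using \eqref{twothirds} and $|\Phi_u|\le|\Phi_u|^{2/3}$. The left side of \eqref{goal} is at most
$$
C\big(x^{-c/3}\sqrt x\ln x+1\big)\frac{w}{\sqrt x},
$$
which tends to zero.
\end{proof}

\section{Moderate levels}

Our error bounds decrease slowly, and at a fixed level the size does depend on the model. Two Gaussian limit experiments with explicit laws illustrate this dependence. Give $K=u^{2H}/2$ the Lebesgue prior, so that
$$
B=\int_0^\infty e^{W^H(u)-u^{2H}/2}\,Hu^{2H-1}\dd u.
$$
In the regular case $H=1$ we have $B=1+\zeta e^{\zeta^2/2}\int_{-\infty}^\zeta e^{-z^2/2}\dd z$, with $\zeta\sim\mathcal N(0,1)$. For $H=1/2$, the variable $1/B$ is standard exponential by Dufresne's identity \cite{Duf}, so the size is $1-e^{-\varepsilon}$. Table~\ref{tab} shows the resulting sizes.

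\begin{table}[htb]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$\varepsilon$&0.05&0.01&0.001\\
\hline
$H=1$&0.041&0.0088&0.00092\\
\hline
$H=1/2$&0.049&0.0100&0.00100\\
\hline
\end{tabular}
\caption{\label{tab}Size of the test $B>1/\varepsilon$ in two limit experiments}
\end{table}

\end{document}
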